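\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Gr}{\mathrm{Gr}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{PCA by Optimisation of Symmetric Functions:\\ Hidden Concavity and When Noisy Gradient Ascent is Efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eftekhari and Hauser showed that maximising any elementary symmetric polynomial $s_q$ of the projected covariance performs Principal Component Analysis (PCA) without spurious local optima. They argued that these programs resemble convex ones, and that stochastic gradient ascent should therefore be efficient.

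We make the resemblance exact. One chart of full measure on the Grassmannian turns every nondecreasing concave symmetric objective into a concave function. We then study continuous-time noisy gradient ascent with $n$ features and $p$ components. On $\log s_q$, for data of full column rank, polynomially small noise and a random start, the time-averaged expected error falls below $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$, whatever the spectral gaps.

For fixed $p$ we find a sharp threshold. On $\log s_q$, and on $s_q^r$ with fixed $0<r\le 1/q$, the relaxation time is $n^{O(p^2)}$, uniformly over all data and all noise levels. For every $r>1/q$ it can be exponential in $n$, although the local optima are unchanged. For general concave objectives, the exponent must grow with $p$ if the loadings are real, whereas the relaxation time is $O(n^5)$ if they are complex.
\end{abstract}

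\section{Introduction}\label{sec:intro}

Consider a data matrix $A\in\RN^{m\times n}$, let $\gamma_1\ge\dots\ge\gamma_n\ge0$ be the eigenvalues of $A^*A$, and fix a target dimension $1\le p<n$. A linear dimensionality reduction is a point $\X$ of the Grassmannian $\Gr(n,p)$. If $X\in\RN^{n\times p}$ is an orthonormal basis of $\X$, then the vector $\lambda(\X)\in[0,\infty)^p$ of eigenvalues of $X^*A^*AX$ lists the variances that survive the projection. Every symmetric function $\psi$ of $p$ variables thus defines a program
\begin{equation}\label{eq:program}
\arg\max\{f_\psi(\X):\ \X\in\Gr(n,p)\},\qquad f_\psi(\X):=\psi(\lambda(\X)).
\end{equation}

Let $s_q$ be the $q$-th elementary symmetric polynomial, so that $s_1$ gives the trace and $s_p$ the determinant. By a \emph{positive symmetric polynomial} we mean a nonconstant combination $g=\sum_{q=0}^pw_qs_q$ with all $w_q\ge0$. Eftekhari and Hauser \cite{EH}, extending \cite{HEM}, showed that Program \eqref{eq:program} with $\psi=g$ performs PCA and has no spurious local maxima. (Their objective is a constant multiple of $f_g$.)

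\paragraph{Motivation.}
Two conclusions are drawn in \cite{EH}: that these programs are loosely like convex ones, and that stochastic gradient methods solve them in polynomial time. The first is an analogy. The second appeals to general results such as \cite{Jin}, which need quantitative control near every critical point. Such control does not follow from a classification of the critical points, and the curvature at a saddle degenerates with the spectral gaps of $A$. Moreover, a noisy algorithm responds to volume as well as to height, so it may be trapped where there is no local optimum at all.

We study these questions for the Langevin diffusion, the standard continuous-time model of noisy gradient ascent. Equip $\Gr(n,p)$ with its usual metric, in which a tangent vector $\dot X$ with $X^*\dot X=0$ has length $\|\dot X\|_F$. For an objective $f$ and an inverse noise level $\beta>0$, put $\Phi=\beta f$, and let $\X_t$ be the diffusion with generator
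\begin{equation}\label{eq:langevin}
\Delta+\langle\nabla\Phi,\nabla\,\cdot\,\rangle ,
\end{equation}
where $\Delta$ is the Laplacian. Slowed down by the factor $\beta$, this is gradient ascent on $f$ with isotropic noise of amplitude $\sqrt{2/\beta}$. Its equilibrium $\mu$ has density proportional to $e^\Phi$ with respect to the uniform measure. Its \emph{relaxation time} $\tau(\Phi)$ is the least constant such that
\begin{equation}\label{eq:poincare}
\Var_\mu(h)\le\tau(\Phi)\int|\nabla h|^2\,d\mu
\end{equation}
for all smooth, or equivalently all Lipschitz, functions $h$. The $\chi^2$-divergence from equilibrium decays like $e^{-2t/\tau}$, and no faster in the worst case. Definition \eqref{eq:poincare} makes sense whenever $e^\Phi$ is continuous and not identically zero.

\paragraph{Contributions.}
We first show that the analogy with convexity is exact. In suitable coordinates, the matrix $X^*A^*AX$ is itself concave in the semidefinite order (Theorem \ref{thm:concave}).

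We then determine when noisy gradient ascent benefits from this.
\begin{itemize}
\item If $g$ is log-concave, as every $s_q$ is, and $A$ has full column rank, then randomly started ascent on $\log f_g$ with polynomially small noise optimises in polynomial time, for every $p$ (Theorem \ref{thm:opt}). The bound does not depend on the data.
\item For fixed $p$, the relaxation time for $f_{s_q}^r$ is polynomial in $n$, uniformly in the data and the noise level, if and only if $r\le1/q$ (Theorem \ref{thm:threshold}). In particular, the untransformed objectives of \cite{EH} with $q\ge2$ can be exponentially slow.
\item For general concave $\psi$, a polynomial bound survives for fixed $p$, at the price of a dependence on the Lipschitz constant (Theorem \ref{thm:general}). Its exponent must grow with $p$ for real loadings, but not for complex ones (Theorem \ref{thm:field}).
\end{itemize}
We do not analyse time discretisation.

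\paragraph{Organisation.}
Section \ref{sec:concave} presents the coordinates. Section \ref{sec:poly} treats symmetric polynomials, and Section \ref{sec:general} general symmetric functions. Earlier work is discussed next to the result that it concerns. The proofs occupy Sections \ref{sec:pf1}--\ref{sec:pf5} and two appendices.

\section{Hidden Concavity of PCA}\label{sec:concave}

A rotation of $\RN^n$ is an isometry of $\Gr(n,p)$, so from now on we assume that
\[
A^*A=\Gamma:=\diag(\gamma_1,\dots,\gamma_n).
\]
We write $X_1$ for the top $p\times p$ block of $X$. Let $\BB$ be the open unit ball of $\RN^{(n-p)\times p}$ in the spectral norm. For $Z\in\BB$, let $L=L(Z)$ be the unique lower triangular matrix with positive diagonal such that $L^*L=I_p-Z^*Z$, and set
\begin{equation}\label{eq:chart}
X(Z):=\begin{bmatrix}L(Z)\\ Z\end{bmatrix}.
\end{equation}

\begin{theorem}\label{thm:concave}\textbf{\emph{(Hidden Concavity)}}
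For every data matrix $A$:
\begin{itemize}
\item[i)] The map $Z\mapsto\range X(Z)$ is a diffeomorphism from $\BB$ onto the open set $\{\det X_1\ne0\}\subset\Gr(n,p)$, which has full measure. It sends $0$ to a leading principal subspace.
\item[ii)] The map $Z\mapsto X(Z)^*A^*AX(Z)$ is concave in the semidefinite order.
\item[iii)] If $\psi$ is symmetric, concave and nondecreasing in each variable, then $f_\psi$ is a concave function of $Z$.
\end{itemize}
\end{theorem}

\noindent In words, one change of variables turns all of these programs into concave maximisations over a ball. The chart depends on the singular vectors of $A$, so it is a tool for analysing algorithms and not an algorithm itself. For $p=1$ it simply eliminates the first coordinate of a unit vector.

Hidden convexity of eigenvalue problems is discussed in \cite{LKB}, and convexity-like inequalities for the trace objective are proved in \cite{AV}. Triangular coordinates reveal convexity on the rotation group in \cite{RSW}. Our proof of Part ii) uses the variational formula for the shorted operator \cite{AT}.

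\section{Noisy Gradient Ascent on Symmetric Polynomials}\label{sec:poly}

We call a positive symmetric polynomial $g$ \emph{log-concave} if $\log g$ is concave on $(0,\infty)^p$. Every $s_q$ with $1\le q\le p$ qualifies, because $s_q^{1/q}$ is concave \cite{ML}. So does every $g$ whose weights $w_q$ form a log-concave sequence without internal zeros \cite{BH}.

\begin{theorem}\label{thm:opt}\textbf{\emph{(Optimisation)}}
Let $g$ be a log-concave positive symmetric polynomial, let $A$ have full column rank, and let $\beta\ge2$. Start the diffusion \eqref{eq:langevin} with $\Phi=\beta\log f_g$ from a uniformly random subspace. Then, for every $T>0$,
\[
\frac1T\int_0^T\E\log\frac{\max f_g}{f_g(\X_t)}\,dt\le 3n^4\left(\frac1\beta+\frac{p\log(4n)}{4T}\right).
\]
\end{theorem}

\noindent Thus error $\varepsilon$ is reached with $\beta$ and $T$ polynomial in $n$ and $1/\varepsilon$. No spectral gap or condition number appears. The rank assumption only serves to make the drift smooth.

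Theorem \ref{thm:opt} is informative when the noise is small. The next result covers every noise level, and shows that a transformation such as the logarithm is then indispensable.

\begin{theorem}\label{thm:threshold}\textbf{\emph{(Threshold)}}
Let $1\le q\le p<n$.
\begin{itemize}
\item[i)] If $g$ is a log-concave positive symmetric polynomial, then
\[
\tau(\beta\log f_g)\le(3n)^{2p^2+24}
\]
for every $\beta>0$ and every $A$ with $f_g\not\equiv0$.
\item[ii)] If $0<r\le1/q$, then $\tau(\beta f_{s_q}^r)\le(c_rn)^{2p^2+24}$ for every $\beta>0$ and every $A$, where $c_r$ depends only on $r$.
\item[iii)] Fix $p,q$ and $r>1/q$. There is $c>0$ such that, for all large $n$, some $A$ with $\|A\|=1$ and some $\beta=O(n)$ give $\tau(\beta f_{s_q}^r)\ge e^{cn}$.
\end{itemize}
\end{theorem}

\noindent The functions $f_{s_q}^r$ with $r>0$ all have the same level sets and the same local optima. No property of these alone can therefore separate Part ii) from Part iii). What separates them is that $s_q^r$ is concave exactly when $r\le1/q$. The trap in Part iii) is entropic, like the free energy wells of tensor PCA \cite{BGJ}. It occurs at an intermediate noise level and does not contradict small-noise guarantees such as \cite{Jin}.

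The general bounds for Langevin diffusions on manifolds in \cite{LE,Capel} require small noise and nondegeneracy at critical points, which for PCA amounts to spectral gaps. Related results cover matrix factorisation at small noise \cite{MR} and spiked random matrices on the sphere \cite{GGY}. For the trace objective, the measure $\mu$ can be sampled by other algorithms when $p=1$ \cite{GLLR} and over the complex numbers \cite{LMV}. We are not aware of earlier mixing bounds for $1<q<p$, or for the general objectives considered next.

\section{Generalisation to Symmetric Functions}\label{sec:general}

Let $1_p$ be the vector of ones, and let $\bar\lambda$ be the mean of the entries of $\lambda$.

\begin{theorem}\label{thm:general}\textbf{\emph{(Symmetric Functions)}}
Let $\psi:[0,\infty)^p\to\RN$ be continuous, symmetric and nondecreasing in each variable.
\begin{itemize}
\item[i)] If $\psi$ is concave and $\beta f_\psi$ is $\Lambda$-Lipschitz on $\Gr(n,p)$, then
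\[
\tau(\beta f_\psi)\le\big(16pn(n+\Lambda)\big)^{p^2/2+6}.
\]
\item[ii)] Suppose that $\psi(\lambda)\le\psi(\bar\lambda1_p)$ for all $\lambda$, and that $t\mapsto\psi(t1_p)$ is not concave. There is $c>0$ such that $\tau(\beta f_\psi)\ge e^{cn}$ for all large $n$, with $\beta=O(n)$ and with $A^*A$ having two distinct positive eigenvalues that do not depend on $n$.
\end{itemize}
\end{theorem}

\noindent For example, let $\psi=\vartheta\circ M$. Here $\vartheta$ is continuous and nondecreasing, and $M$ is a continuous, symmetric, concave and nondecreasing mean, normalised by $M(t1_p)=t$. Then $\psi$ falls under Part i) if $\vartheta$ is concave, and under Part ii) otherwise.

One might expect the dependence of the exponent on $p$ to be an artefact of the proof. It is not, and it is peculiar to real loadings.

\begin{theorem}\label{thm:field}\textbf{\emph{(Real and Complex Loadings)}}
\begin{itemize}
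\item[i)] Let $\psi(\lambda)=\min_j\lambda_j$, which is concave, and let $A^*A$ be a projection of rank $p$. For fixed $p$ and all large $n$, some $\beta\le np$ gives
\[
\tau(\beta f_\psi)\ge c_p\,n^{p/4-1}(\log n)^{-p/4},\qquad c_p>0.
\]
Here $\beta f_\psi$ is $np$-Lipschitz.
\item[ii)] If $\gamma_{p+1}=\dots=\gamma_n$, then the exponent in Theorem \ref{thm:general}~i) can be lowered to $p+3$.
\item[iii)] On the Grassmannian of complex $p$-dimensional subspaces of $\mathbb C^n$, we have $\tau(\beta f_\psi)\le17n^5$ for every $p$, $A$ and $\beta>0$, and every continuous symmetric concave $\psi:[0,\infty)^p\to\RN$.
\end{itemize}
\end{theorem}

\noindent So for spiked data and polynomially bounded $\Lambda$, the worst concave objective has relaxation time $n^{\Theta(p)}$. Allowing complex loadings for the same real data removes the obstruction. Part i) was suggested by Edelman's laws for the least singular value of a square Gaussian matrix \cite{Edelman}: the tail of its square has an extra log-convex factor in the real case. Part iii) builds on the Gelfand--Tsetlin coordinates that \cite{LMV} use for sampling.

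Two questions remain unsettled here. For general real data, we do not know where between $p$ and $p^2$ the exponent lies. Nor do we know whether the exponent in Theorem \ref{thm:threshold}~i) can be made independent of $p$ for all log-concave $g$.

\section{Proof of Theorem \ref{thm:concave}}\label{sec:pf1}

By the LQ factorisation, a subspace with $\det X_1\neq0$ has exactly one orthonormal basis whose top block is lower triangular with positive diagonal. This basis depends smoothly on the subspace and has the form \eqref{eq:chart}, which proves Part i).

Fix $v\in\RN^p$, and let $Q_k(Z)=\sum_{i\le k}(Lv)_i^2$. The first $k$ entries of $Lu$ depend only on the first $k$ entries of $u$. The other entries of $u$ can be chosen to make the rest of $Lu$ vanish. Since $\|Lu\|^2=\|u\|^2-\|Zu\|^2$, we obtain
\[
Q_k(Z)=\min\big\{\|u\|^2-\|Zu\|^2:\ u_i=v_i\text{ for }i\le k\big\}.
\]
As a minimum of concave functions, $Q_k$ is concave. Summation by parts gives
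\[
v^*X(Z)^*\Gamma X(Z)v=\gamma_p\|v\|^2+\sum_{k<p}(\gamma_k-\gamma_{k+1})Q_k(Z)-\sum_{i>p}(\gamma_p-\gamma_i)(Zv)_{i-p}^2 .
\]
Each term, taken with its sign, is concave in $Z$. This proves Part ii).

Finally, $\psi$ applied to the eigenvalues of a symmetric matrix is a concave function of that matrix \cite{Davis}. By Weyl's inequalities it is also nondecreasing in the semidefinite order. Composing with Part ii) proves Part iii).

\section{Proof of Theorem \ref{thm:opt}}\label{sec:pf2}

We begin with notation that is also used later. Let $P=XX^*$ and
\[
\|h\|_\mu^2:=\int(h^2+|\nabla h|^2)\,d\mu .
\]
A matrix $H\in\RN^{n\times n}$ defines the vector field $D_Hh(\X)=\frac{d}{dt}h(e^{tH}\X)|_{t=0}$, of length $\|(I-P)HX\|_F\le\|H\|_F$. The map $\X\mapsto W\X$ has Jacobian $|\det W|^p\det(X^*W^*WX)^{-n/2}$. Hence $\dv D_H=p\tr H-n\tr(HP)$, and
\begin{equation}\label{eq:parts}
\int D_H\varphi\,d\mu=-\int\varphi\,(\dv D_H+D_H\Phi)\,d\mu
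\end{equation}
for Lipschitz $\varphi$ and $\Phi$. For $i<k$, let $E_{ik}=D_{e_ie_k^*}$. Its flow adds a multiple of row $k$ of $X$ to row $i$. It has length at most $1$ and divergence $-nP_{ik}$, and $|P_{ik}|\le1/2$.

Now let $\Gamma\succ0$ and $F=f_g$, so that $F$ is smooth and positive. For $J\subset[n]:=\{1,\dots,n\}$ of size $p$, put $\pi_J=\det(X[J,:])^2$ and $\eta_J=g((\gamma_j)_{j\in J})$. The Cauchy--Binet formula for $\det(X^*(I+t\Gamma)X)$ shows that
\begin{equation}\label{eq:CB}
\sum_J\pi_J=1,\qquad F=\sum_J\pi_J\eta_J,\qquad F_*:=\max F=\eta_{[p]}.
\end{equation}
Let $d_J$ be the total gain from exchanging an index of $J$ for a smaller one:
\[
d_J:=\sum_{k\in J}\ \sum_{i<k,\ i\notin J}(\eta_{J-k+i}-\eta_J).
\]
Every term of this sum is nonnegative. The following lemma, proved in Appendix \ref{app:A}, is the source of all our uniformity in $A$ and $\beta$ for real loadings.

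\begin{lemma}\label{lem:triangular}
Let $g$ be a positive symmetric polynomial and $\Gamma\succ0$. Let $\Phi=\vartheta(F)$, where $\vartheta$ is smooth and nondecreasing on $(0,\infty)$ and $e^{\vartheta/2}$ is convex. Then, for every smooth $h$,
\[
\int h^2\Big(\frac14\sum_{i<k}(E_{ik}\Phi)^2+2\vartheta'(F)\sum_J\pi_Jd_J\Big)d\mu\le3n^4\|h\|_\mu^2 .
\]
\end{lemma}

\noindent The lemma applies to $\vartheta=\beta\log$ when $\beta\ge2$. To use it, we claim that for log-concave $g$,
\begin{equation}\label{eq:error}
\log\frac{F_*}{F}\le\frac1F\sum_J\pi_Jd_J+2|\nabla\log F|^2 .
\end{equation}

To prove this, match each $k\in J\setminus[p]$ with a distinct $i\in[p]\setminus J$. Since $g$ is affine in each variable, the tangent-plane inequality for $\log g$ reads
\[
\log(F_*/\eta_J)\le\sum_{\text{matched pairs}}(\eta_{J-k+i}-\eta_J)/\eta_J\le d_J/\eta_J .
\]
Averaging with the weights $\pi_J\eta_J/F$ and applying Jensen's inequality gives
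\begin{equation}\label{eq:jensen}
\log\frac{F_*}F\le\frac1F\sum_J\pi_Jd_J+\log\sum_J\pi_J\frac{\eta_J^2}{F^2}.
\end{equation}

To bound the last term, choose $X$ with $X^*\Gamma X=\diag(\lambda)$. Let $R=(I-P)\Gamma X$ have columns $r_j$, and put $\alpha_j=\partial_j\log g(\lambda)>0$. Then $\nabla\log F=2R\diag(\alpha)$ and $X^*\Gamma^2X=\diag(\lambda)^2+R^*R$. Consequently,
\begin{align*}
\sum_J\pi_J\prod_{j\in J}(1+t\gamma_j)(1+t'\gamma_j)
&=\det\big(X^*(I+t\Gamma)(I+t'\Gamma)X\big)\\
&=\sum_{S\subseteq[p]}(tt')^{|S|}\det\big((R^*R)[S,S]\big)\prod_{j\notin S}(1+t\lambda_j)(1+t'\lambda_j).
\end{align*}
Replace each monomial $t^qt'^{q'}$ by $w_qw_{q'}$. With $\partial^S=\prod_{j\in S}\partial_j$, this yields
\[
\sum_J\pi_J\eta_J^2=\sum_S\det\big((R^*R)[S,S]\big)\,(\partial^Sg(\lambda))^2 .
\]
Let $z_j=1/\alpha_j$ for $j\in S$, and $z_j=0$ otherwise. The Taylor coefficients of $g$ at $\lambda$ are nonnegative and $g$ is log-concave, so
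\[
\partial^Sg(\lambda)\prod_{j\in S}z_j\le g(\lambda+z)\le Fe^{|S|}.
\]
Together with Hadamard's inequality, this gives
\[
\sum_J\pi_J\frac{\eta_J^2}{F^2}\le\prod_{j}\big(1+e^2\alpha_j^2\|r_j\|^2\big)\le\exp\big(2|\nabla\log F|^2\big).
\]
Substituting into \eqref{eq:jensen} proves \eqref{eq:error}.

We next control the gradient term in \eqref{eq:error}. The Laplacian is the sum of the second derivatives along $p(n-p)$ geodesics, each of which rotates one column of $X$ towards a unit vector orthogonal to $\X$. Along such a geodesic, $F=\sum_J\eta_J(a_J\cos\theta+b_J\sin\theta)^2$ for some numbers $a_J,b_J$, and so $F''\ge-2F$. Thus $v=\nabla\log F$ satisfies $\dv v\ge-2p(n-p)-|v|^2$. Integration by parts gives
\[
\int h^2(\dv v+\beta|v|^2)\,d\mu=-2\int h\langle v,\nabla h\rangle\,d\mu\le\int\big(\tfrac12h^2|v|^2+2|\nabla h|^2\big)d\mu .
\]
Since $\beta-\frac32\ge\beta/4$, it follows that $\beta\int h^2|v|^2d\mu\le8p(n-p)\|h\|_\mu^2\le2n^2\|h\|_\mu^2$. Combining this with \eqref{eq:error} and Lemma \ref{lem:triangular}, we obtain
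\begin{equation}\label{eq:hardy}
\beta\int h^2\log\frac{F_*}F\,d\mu\le\big(\tfrac32n^4+4n^2\big)\|h\|_\mu^2\le3n^4\|h\|^2_\mu .
\end{equation}

Finally, let $\rho_t$ be the density of $\X_t$ with respect to $\mu$, which is smooth and positive. The relative entropy $\mathcal H(t)=\int\rho_t\log\rho_t\,d\mu\ge0$ has derivative $-4\int|\nabla\sqrt{\rho_t}|^2d\mu$. Take $h=\sqrt{\rho_t}$ in \eqref{eq:hardy} and integrate over time:
\[
\beta\int_0^T\E\log\frac{F_*}{F(\X_t)}\,dt\le3n^4\big(T+\tfrac14\mathcal H(0)\big).
\]
By \eqref{eq:CB}, $F\ge F_*\det(X_1)^2$. For a uniform start, therefore,
\[
\mathcal H(0)\le\beta\,\E\log(F_*/F)\le-\beta\,\E\log\det(X_1)^2 .
\]
Here $\det(X_1)^2$ is distributed as $\det(W_1^*W_1)/\det(W^*W)$, where $W$ is a standard Gaussian $n\times p$ matrix with top block $W_1$. The numerator is a product of $p$ chi-squared variables, each with expected logarithm at least $\E\log\chi_1^2>-\log4$. The denominator has expectation at most $n^p$. Hence $\mathcal H(0)\le\beta p\log(4n)$, and Theorem \ref{thm:opt} follows.

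\section{Proof of Theorems \ref{thm:threshold} and \ref{thm:general}}\label{sec:pf34}

Theorem \ref{thm:concave} does not make $\mu$ log-concave, because the uniform measure is singular at the boundary of the chart. The next lemma, proved in Appendix \ref{app:B}, says that it is enough to control $\Phi$ along the fields $E_{ik}$, which lead away from that boundary.

\begin{lemma}\label{lem:criterion}
Let $\Phi:\Gr(n,p)\to\RN$ be continuous, and concave in the chart \eqref{eq:chart}. Let $\widetilde\Phi$ be Lipschitz, with $0\le\Phi-\widetilde\Phi\le b$ and with equilibrium $\widetilde\mu$. Suppose that
\begin{equation}\label{eq:K}
\int h^2|E_{ik}\widetilde\Phi|\,d\widetilde\mu\le K\|h\|^2_{\widetilde\mu}
\end{equation}
for all $i\le p<k$ and all smooth $h$. Then $\tau(\Phi)\le\big(8e^bpn(2n+K)\big)^{p^2/2+6}$.
\end{lemma}

\paragraph{Upper bounds.}
Theorem \ref{thm:general}~i) follows at once from Theorem \ref{thm:concave} and Lemma \ref{lem:criterion}, with $\widetilde\Phi=\Phi$ and $K=\Lambda$.

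For Theorem \ref{thm:threshold}~i) and ii), we may assume that $\Gamma\succ0$, because \eqref{eq:poincare} is preserved under uniform limits of $e^\Phi$. In both parts $\Phi$ is concave in the chart, by Theorem \ref{thm:concave}. It suffices to prove \eqref{eq:K} with $K=4n^2$, since then $8e^bpn(2n+K)\le e^b(3n)^4$. By the Cauchy--Schwarz inequality, this value of $K$ is valid whenever $\widetilde\Phi$ satisfies the hypotheses of Lemma \ref{lem:triangular}. That settles Part i) for $\beta\ge2$, with $b=0$.

For Part ii), put
\[
\omega(x)=1+\sum_{j\in\mathbb N,\ j\ge1/r}\frac{x^j}{j!},\qquad\widetilde\Phi=2\log\omega(\beta F^r/2).
\]
Then $e^{\widetilde\Phi/2}$ is a constant plus a positive combination of powers $F^{rj}$ with $rj\ge1$. It is therefore increasing and convex in $F$, and Lemma \ref{lem:triangular} applies. The ratio $e^x/\omega(x)$ is continuous, is at least $1$, and tends to $1$ as $x\to\infty$. Hence $0\le\Phi-\widetilde\Phi\le b$, with $b$ depending only on $r$.

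It remains to treat Part i) for $\beta<2$, where we take $\widetilde\Phi=\Phi$. Fix $E=E_{ik}$, and let
\begin{equation}\label{eq:Fhat}
\widehat F(t)=\sum_J\eta_J\det\big((X+te_ie_k^*X)[J,:]\big)^2 .
\end{equation}
This is a convex quadratic in $t$. The function $v=\widehat F'(0)/\widehat F(0)=E\log F+2P_{ik}$ therefore satisfies $Ev=\widehat F''(0)/\widehat F(0)-v^2\ge-v^2$. It follows that $\zeta=v/\sqrt{1+v^2}$ satisfies
\[
|\zeta|\le1,\qquad E\zeta\ge-1,\qquad\zeta v\ge|v|-1 .
\]
Since $E\Phi=\beta(v-2P_{ik})$, we get $|E\Phi|\le\zeta E\Phi+3\beta$. Applying \eqref{eq:parts} to $\varphi=h^2\zeta$ gives $\int h^2\zeta E\Phi\,d\mu\le(2+n/2)\|h\|_\mu^2$. Thus \eqref{eq:K} holds with $K=8+n/2\le4n^2$.

\paragraph{Lower bounds.}
Let $n>2p+1$ and $\kappa=(n-2p-1)/2$. For a uniform subspace, the eigenvalues $y\in[0,1]^p$ of $X_1^*X_1$ have density proportional to
\begin{equation}\label{eq:jacobi}
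\prod_{i<j}|y_i-y_j|\,\prod_iy_i^{-1/2}\,\prod_i(1-y_i)^\kappa ,
\end{equation}
see \cite[Section 3.3]{Muirhead}.

In the setting of Theorem \ref{thm:general}~ii), write $\varphi(t)=\psi(t1_p)$. Choose $0<t_0<t_1<t_2$ such that $\varphi(t_1)$ lies strictly below the chord of $\varphi$ over $[t_0,t_2]$. The slope $a$ of this chord is positive, because $\varphi$ is nondecreasing. For $R>t_2-t_0$, define
\[
\Theta(t)=R\log\Big(1-\frac{t-t_0}R\Big)+\frac{\varphi(t)}a .
\]
As $R\to\infty$, this tends to $\varphi(t)/a-(t-t_0)$ uniformly on $[t_0,t_2]$. We can therefore fix $R$, a number $\varepsilon>0$, and a closed interval $U\subset(t_0,t_2)$ around $t_1$, such that
\[
\Theta\le\Theta_0-2\varepsilon\ \text{ on }U,\qquad\text{where }\Theta_0=\min(\Theta(t_0),\Theta(t_2)).
\]

Set $\gamma_i=t_0+R$ for $i\le p$ and $\gamma_i=t_0$ for $i>p$, and take $\beta=\kappa p/(aR)$. Then $\lambda=t_01_p+Ry$. Under $\mu$, the law of $y$ is proportional to $e^{\kappa H(y)}\nu(dy)$, where
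\[
H(y)=\sum_i\log(1-y_i)+\frac p{aR}\psi(\lambda).
\]
Here $\nu$ is given by the first two products in \eqref{eq:jacobi}. It is finite, has full support, and does not depend on $n$. By hypothesis and by concavity of the logarithm, $H(y)\le(p/R)\Theta(\bar\lambda)$, with equality when the $y_i$ are all equal.

It follows that the strip $\{\bar\lambda\in U\}$ has unnormalised mass $O(e^{\kappa p(\Theta_0-2\varepsilon)/R})$. By continuity of $H$, each side of the strip has mass $\Omega(e^{\kappa p(\Theta_0-\varepsilon)/R})$. Let $h$ equal $0$ on one side and $1$ on the other, and be affine in $\bar\lambda$ on the strip. Its gradient is bounded independently of $n$, and its unnormalised variance is at least half the mass of the lighter side. Thus $\tau=\Omega(e^{\kappa p\varepsilon/R})$, which proves Theorem \ref{thm:general}~ii).

For $r>1/q$, the function $\psi=s_q^r$ satisfies these hypotheses, by Maclaurin's inequality and the strict convexity of $t^{qr}$. As $\psi$ is homogeneous, rescaling to $\|A\|=1$ only multiplies $\beta$ by a constant. This proves Theorem \ref{thm:threshold}~iii).

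\section{Proof of Theorem \ref{thm:field}}\label{sec:pf5}

\paragraph{Part i).}
Here $f_\psi=t:=\min_iy_i$ is the squared cosine of the largest principal angle between $\X$ and the leading subspace. Hence $|\nabla t|^2\le4t(1-t)\le1$.

In \eqref{eq:jacobi}, write the other $p-1$ eigenvalues as $t+(1-t)u_i$. With $N=p(n-p)/2-1$, the density of $t$ under $\mu$ is then proportional to $e^{\Theta(t)}\mathcal J(t)$, where
\[
\Theta(t)=\beta t+N\log(1-t),\qquad\mathcal J(t)=t^{-1/2}\,\E\prod_{i<p}\big(t+(1-t)u_i\big)^{-1/2}.
\]
The vector $u\in[0,1]^{p-1}$ has density proportional to $\prod_{i<j}|u_i-u_j|\prod_iu_i(1-u_i)^\kappa$. This is the eigenvalue law of a matrix beta variable with $p+2$ and $n-p-1$ degrees of freedom, so $\E u_i=\bar u:=(p+2)/(n+1)$. The AM--GM and Jensen inequalities give
\[
\max\big(1,(t+\bar u)^{-p/2}\big)\le\mathcal J(t)\le t^{-p/2}.
\]

Take $t_2=\sqrt{10\log n/n}$, $t_1=1/(nt_2)$ and $\beta=N/(1-t_2)$. Then $\Theta$ is concave and increasing on $[0,t_2]$, with
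\[
\Theta(0)=0,\qquad\Theta'(0)=\frac{Nt_2}{1-t_2},\qquad\Theta(t_2)\ge\frac{Nt_2^2}2 .
\]
For large $n$, it follows that $\beta\le np$, that $0\le\Theta\le2p$ on $[0,2t_1]$, and that $\Theta\ge p\log n$ on $[t_2/2,t_2]$. So the intervals $[0,1/n]$ and $[t_2/2,t_2]$ both have unnormalised mass $\Omega(n^{p/2-1})$.

Let $h$ rise linearly from $0$ to $1$ as $t$ crosses $[t_1,2t_1]$, and be constant on either side. Its unnormalised variance is $\Omega(n^{p/2-1})$. The unnormalised integral of $|\nabla h|^2$ is at most
\[
\frac8{t_1}\cdot t_1e^{2p}t_1^{-p/2}=O\big((n\log n)^{p/4}\big).
\]
The ratio of these two bounds proves the claim.

\paragraph{Part ii).}
Replace $L$ in \eqref{eq:chart} by $S=(I-Z^*Z)^{1/2}$. By the polar decomposition, this is another chart on the same open set. Appendix \ref{app:B} uses three properties of the chart: the concavity of $\Phi$, the density of the uniform measure, and a bound on $\dot X$. We check them in turn.

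With $D=\diag(\gamma_i-\gamma_n)_{i\le p}$, we have $X^*\Gamma X=\gamma_nI+SDS$. This matrix has the same eigenvalues as $\gamma_nI+D^{1/2}(I-Z^*Z)D^{1/2}$, so $f_\psi$ is again concave in $Z$.

Next, for a uniform orthonormal frame, the orthogonal polar factor of the top block is independent of the bottom block. Hence $Z$ is distributed as that bottom block, whose density is proportional to $1/\det S$ \cite[Chapter 7]{Eaton}. On the set $\{S\succ\delta I\}$, this density varies by a factor of at most $\delta^{-p}$.

On the same set, the equation $S\dot S+\dot SS=-\dot Z^*Z-Z^*\dot Z$ gives $\|\dot S\|_F\le\|\dot Z\|_F/\delta$.

The constant $\tau_0$ in \eqref{eq:local} can therefore be replaced by $p\delta^{-p-2}$. The rest of Appendix \ref{app:B} is unchanged and gives $\tau\le\delta^{-p-3}$.

\paragraph{Part iii).}
By approximation, assume that the $\gamma_i$ are distinct. We build a uniform flag $\mathbb C^n=\X_n\supset\dots\supset\X_1$, together with orthonormal bases $U_k$ of $\X_k$ for which $U_k^*\Gamma U_k$ is diagonal. Start with $U_n=I$.

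Suppose that $U_{k+1}^*\Gamma U_{k+1}=\diag(a)$. The normal to $\X_k$ in $\X_{k+1}$ is $U_{k+1}\Omega_kx$. Here $x$ holds the moduli of a uniform unit vector in $\mathbb C^{k+1}$, and $\Omega_k$ is a diagonal matrix of independent uniform phases. The eigenvalues $b$ on $\X_k$ are the roots of $\sum_jx_j^2/(a_j-b)=0$. Comparing residues gives
\begin{equation}\label{eq:residue}
x_j^2=\frac{\prod_l(a_j-b_l)}{\prod_{l\ne j}(a_j-a_l)} .
\end{equation}
We may take $U_k=U_{k+1}\Omega_kO_k$, where column $l$ of $O_k$ is the vector $(x_j/(a_j-b_l))_j$ normalised to unit length.

The array $\xi$ of all these eigenvalues is independent of the phases. It is uniformly distributed on the polytope $\mathcal P$ of interlacing arrays with top row $\gamma$ \cite{Bary}. Therefore $\mu$ is the image, under $(\xi,\Omega)\mapsto\range U_p$, of a product measure. One factor is the uniform law of at most $n^2$ phases. The other is a law $\nu$ on $\mathcal P$, which is log-concave because $\lambda(\X_p)$ is a row of $\xi$.

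For $\xi$ in the interior of $\mathcal P$ and a direction $v$, put $\|v\|_\xi=1/t_++1/t_-$, where $\xi\pm t_\pm v\in\partial\mathcal P$. This is the infinitesimal form of the Hilbert metric $\log(1+d)$, where $d$ is the cross-ratio distance. Lov\'asz and Vempala \cite{LV} proved that
\[
\nu(S_3)\ge d(S_1,S_2)\,\nu(S_1)\,\nu(S_2)
\]
for every log-concave $\nu$ and every measurable partition $S_1,S_2,S_3$ of $\mathcal P$. So $\nu$ has Cheeger constant at least $1/2$ in the Hilbert metric. By Cheeger's inequality for metric spaces \cite{BoH}, its Poincar\'e constant in that metric is at most $16$.

An affine function that does not vanish in the interior of $\mathcal P$ has logarithmic derivative at most $\|v\|_\xi$ in absolute value along $v$. By \eqref{eq:residue}, $x_j/|a_j-b_l|$ is a product of $2k$ such functions, each raised to the power $\pm1/2$. Each column of $O_k$ therefore moves with speed at most $k\|v\|_\xi$. All the factors of $U_p$ have spectral norm $1$, so
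\[
\|\dot U_p\|_F\le\sum_{k<n}k^{3/2}\|v\|_\xi\le n^{5/2}\|v\|_\xi .
\]
Each phase moves $U_p$ with speed at most $1$, and the circle has Poincar\'e constant $1$. Tensorisation of the variance now gives $\tau\le16n^5+n^2\le17n^5$.

\appendix

\section{Proof of Lemma \ref{lem:triangular}}\label{app:A}

Fix $i<k$ and let $X(t)=X+te_ie_k^*X$. The only maximal minors that change with $t$ are those indexed by $J-k+i$, where $J$ belongs to
\[
\mathcal I_{ik}=\{J:\ k\in J,\ i\notin J\}.
\]
Such a minor changes by $\pm t\det X[J,:]$. With $\widehat F$ as in \eqref{eq:Fhat}, it follows that
\[
\widehat F''(0)=2\sum_{J\in\mathcal I_{ik}}\pi_J\eta_{J-k+i},\qquad
\det\big(X(t)^*X(t)\big)=1+2tP_{ik}+t^2\sum_{J\in\mathcal I_{ik}}\pi_J .
\]
Differentiating the identity $F(\range X(t))\det(X(t)^*X(t))=\widehat F(t)$ twice at $t=0$ gives
\[
E_{ik}^2F+4P_{ik}E_{ik}F=2\sum_{J\in\mathcal I_{ik}}\pi_J\big[(\eta_{J-k+i}-\eta_J)+(\eta_J-F)\big].
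\]

We now sum over $i<k$. A set $J$ belongs to $\mathcal I_{ik}$ for exactly $\sum_{k\in J}k-p(p+1)/2$ pairs $(i,k)$. The constant part of this count contributes nothing, since $\sum_J\pi_J(\eta_J-F)=0$. The remaining part is a first derivative of $F$. Indeed, for $H=\diag(1,2,\dots,n)$, \eqref{eq:CB} gives
\[
D_HF=2\sum_J\pi_J\Big(\sum_{k\in J}k\Big)(\eta_J-F).
\]
We arrive at the identity
\begin{equation}\label{eq:identity}
\sum_{i<k}\big(E_{ik}^2F+4P_{ik}E_{ik}F\big)=D_HF+2\sum_J\pi_Jd_J .
\end{equation}

Put $u_{ik}=E_{ik}\Phi$. Convexity of $e^{\vartheta/2}$ means that $\vartheta''\ge-\frac12\vartheta'^2$, and so $E_{ik}u_{ik}\ge\vartheta'(F)E_{ik}^2F-\frac12u_{ik}^2$. Multiplying \eqref{eq:identity} by $\vartheta'(F)$ therefore gives
\[
D_H\Phi+2\vartheta'(F)\sum_J\pi_Jd_J\le\sum_{i<k}\big(E_{ik}u_{ik}+4P_{ik}u_{ik}+\tfrac12u_{ik}^2\big).
\]
Integrate this against $h^2d\mu$. By \eqref{eq:parts}, each summand on the right contributes
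\[
\int\big(-2hu_{ik}E_{ik}h+(n+4)P_{ik}u_{ik}h^2-\tfrac12u_{ik}^2h^2\big)d\mu\le\int\big(z^2-\tfrac14u_{ik}^2h^2\big)d\mu ,
\]
where $z=2|\nabla h|+\frac{n+4}2|h|$. We have $\int z^2d\mu\le4n^2\|h\|_\mu^2$, and there are at most $n^2/2$ summands.

On the left, $D_H$ has length at most $n^{3/2}$, and $|\dv D_H|\le n^3$. So \eqref{eq:parts} gives
\[
-\int h^2D_H\Phi\,d\mu\le(n^{3/2}+n^3)\|h\|_\mu^2\le n^4\|h\|_\mu^2 .
\]
Adding these bounds proves the lemma.

\section{Proof of Lemma \ref{lem:criterion}}\label{app:B}

We combine a local Poincar\'e inequality with a Lyapunov function, in the manner of \cite{BBCG}. Put
\[
\delta=\frac1{8e^bpn(2n+K)},\qquad\mathcal G=\{\X:\ \sigma_{\min}(X_1)>\delta\}.
\]

\paragraph{The uniform measure in the chart.}
Rotate a standard Gaussian $n\times p$ matrix from the right, so that its top block $W_1$ becomes lower triangular with positive diagonal. The resulting matrix $W$ has uniformly distributed range. By the Bartlett decomposition \cite[Section 3.2]{Muirhead}, its density is proportional to $\prod_i(W_1)_{ii}^{p-i}\,e^{-\|W\|_F^2/2}$.

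Write $W=X(Z)B$, where $B$ is lower triangular with positive diagonal. Then $W_1=LB$, the bottom block is $W_2=ZB$, and $W^*W=B^*B$. On lower triangular matrices, the map $B\mapsto B^*B$ has Jacobian $2^p\prod_iB_{ii}^i$. Change variables successively,
\[
(W_1,W_2)\ \to\ (W^*W,W_2)\ \to\ (B,Z).
\]
The density becomes $\prod_i(L_{ii}B_{ii})^{p-2i}$ times a function of $B$ alone. Hence the uniform measure on $\Gr(n,p)$ is proportional to
\begin{equation}\label{eq:density}
\prod_{i=1}^pL_{ii}^{\,p-2i}\,dZ .
\end{equation}

\paragraph{Inside $\mathcal G$.}
In the chart, $\mathcal G$ is the convex set $\{\|Z\|^2<1-\delta^2\}$, whose Frobenius diameter is at most $2\sqrt p$. On this set, the log-concave measure $e^\Phi dZ$ has Euclidean Poincar\'e constant at most $4p/\pi^2$, by the weighted Payne--Weinberger inequality \cite{FNT}.

Since $\delta\le L_{ii}\le1$ on $\mathcal G$, the density \eqref{eq:density} varies there by a factor of at most $\delta^{-\sum_i|p-2i|}=\delta^{-\lceil p^2/2\rceil}$. Including it multiplies the Poincar\'e constant by at most this factor.

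To compare the two metrics, observe that $Y=\dot LL^{-1}$ is lower triangular and satisfies
\[
Y+Y^*=-L^{-*}(\dot Z^*Z+Z^*\dot Z)L^{-1}.
\]
Thus $\|\dot L\|_F\le\|Y\|_F\le\sqrt2\,\delta^{-2}\|\dot Z\|_F$, and $\|\dot X\|_F^2\le3\delta^{-4}\|\dot Z\|_F^2$. Altogether, whenever $\int_{\mathcal G}h\,d\mu=0$,
\begin{equation}\label{eq:local}
\int_{\mathcal G}h^2d\mu\le\tau_0\int|\nabla h|^2d\mu,\qquad\tau_0:=2p\,\delta^{-\lceil p^2/2\rceil-4}.
\end{equation}

\paragraph{Outside $\mathcal G$.}
Let $G(\X)=\tr(X_1^*X_1+\delta^2I)^{1/2}$. This is the nuclear norm of $X_1$ stacked on $\delta I$. As a function of $X_1$, it is therefore smooth and convex, and its gradient has spectral norm at most $1$. We claim that
\begin{equation}\label{eq:lyap}
\sum_{i\le p<k}E_{ik}^2G\ge\frac1{4\delta}\mathbf 1_{\mathcal G^c}-2pn .
\end{equation}

Take unit vectors $u$ and $v$ supported on the first $p$ and the last $n-p$ coordinates, respectively. Choose the basis $X$ so that $v^*x_j=0$ for its columns $x_1,\dots,x_{p-1}$, and put $a=v^*x_p$. Modulo these columns, write $u=c_1x_p+c_2y$, where $y$ is a unit vector orthogonal to $\X$. The flow of $D_{uv^*}$ rotates $x_p$ towards $y$ through the angle
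\[
\theta(t)=\arctan\frac{tac_2}{1+tac_1},\qquad\theta'(0)=ac_2,\quad|\theta''(0)|\le1 .
\]
The properties of $G$ above give $|\partial_\theta G|\le1$ and $\partial_\theta^2G\ge-1$. Hence $D_{uv^*}^2G\ge-2$.

Now suppose that $s=\sigma_{\min}(X_1)\le\delta$. The CS decomposition provides $X$, $u$ and $v$ such that $x_p=su+\sqrt{1-s^2}\,v$, and such that the other columns are orthogonal to both $u$ and $v$. For this choice, $a=c_2=\sqrt{1-s^2}$ and $y=\sqrt{1-s^2}\,u-sv$. Moreover,
\[
G=\text{const}+\Big(\delta^2+\big(s\cos\theta+\sqrt{1-s^2}\sin\theta\big)^2\Big)^{1/2}.
\]
Since $\delta\le1/4$, this gives
\[
D_{uv^*}^2G\ge\frac{(1-s^2)^3\delta^2}{(s^2+\delta^2)^{3/2}}-2\ge\frac1{4\delta}-2 .
\]
The operator in \eqref{eq:lyap} is unchanged when the orthonormal bases of the two coordinate blocks are changed, because $D_H$ is linear in $H$. Choosing bases that contain $u$ and $v$ proves \eqref{eq:lyap}.

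By \eqref{eq:parts}, \eqref{eq:K} and $|E_{ik}G|\le1$, we have $\int h^2E_{ik}^2G\,d\widetilde\mu\le(1+n/2+K)\|h\|^2_{\widetilde\mu}$. So \eqref{eq:lyap} implies that
\[
\int_{\mathcal G^c}h^2d\widetilde\mu\le4\delta pn(2n+K)\|h\|_{\widetilde\mu}^2 .
\]
Passing from $\widetilde\mu$ to $\mu$ costs a factor $e^b$. By the choice of $\delta$, we get $\int_{\mathcal G^c}h^2d\mu\le\frac12\|h\|_\mu^2$.

Finally, subtract a constant from $h$ so that \eqref{eq:local} applies, and add the two estimates. This gives
\[
\Var_\mu(h)\le\int h^2d\mu\le(2\tau_0+1)\int|\nabla h|^2d\mu .
\]
Since $5p\le1/\delta$, we have $2\tau_0+1\le\delta^{-p^2/2-6}$, which proves the lemma.

\end{document}
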